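# UNDER LWE, COUNT-MIN SKETCH WITH CARTER–WEGMAN HASHING BECOMES ROBUST AT ABOUT $\sqrt{\log P}/\epsilon$ ROWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Count-Min Sketch is commonly instantiated with the Carter–Wegman hash functions $((ax+b) \bmod P) \bmod B$. We determine how many rows it then needs to keep its error within an $\epsilon$ fraction of the total count against adaptive insertions and deletions. Let the domain be all residues modulo $P$, let $\epsilon<1/4$ and $100/\epsilon\le B\le \operatorname{polylog}P$, and use $\epsilon^{-1}(\log P)^{\alpha}$ rows.

For $\alpha<1/2$, we break the sketch in time $\operatorname{polylog}P$ using only updates and point queries. For $\alpha>1/2$, no adversary with this running time can break it, even given the hash functions, assuming that Learning With Errors (LWE) with subexponential modulus is hard. Yet bad inputs exist for every $\alpha<1$.

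A lattice assumption is unavoidable. We prove unconditionally that the critical $\alpha$ for efficient quantum adversaries is $1/(1+\theta^*)$, where $\theta^*$ is the infimum of those $\theta$ for which the shortest independent vectors problem can be approximated within $2^{n^\theta}$ in quantum polynomial time.

## 1 INTRODUCTION

Count-Min Sketch (CMS), due to Cormode and Muthukrishnan (2005), summarizes a changing multiset in $R$ rows of $B$ counters. Every operation touches one counter per row, so $R$ governs both space and running time. The classical analysis needs only universal hashing, and the textbook choice is the family $((ax+b)\bmod P)\bmod B$ of Carter and Wegman (1977).

**Adversarial robustness.** The classical analysis fails when updates depend on earlier answers. The paper *Adversarial Robustness of Count-Min Sketch*, cited below as ARCMS, gives two remedies with $B=O(1/\epsilon)$. With a random oracle, $O(\epsilon^{-1}\log Q)$ rows withstand $Q$ operations. With universal hashing, its argument needs $O(\epsilon^{-1}\log S)$ rows for a domain of size $S$.

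ARCMS also begins to attack the Carter–Wegman family. It experimentally recovers one key for primes below 4000, and it uses a known key to find a two-row collision in about $B$ trials instead of $B^2$. This leaves open whether the keys can be recovered efficiently, in how many rows an attacker can force a collision, and whether the cost of $\log S$ is necessary.

We answer these questions for the domain $\{0,\dots,P-1\}$. Let $L$ be the bit length of $P$.

**Our results: a security proof.** Suppose that an algorithm, given all keys, finds two elements that collide in $\epsilon R$ rows. We turn it into an algorithm for LWE (Theorem 7). Hence, for $100/\epsilon\le B\le L^{O(1)}$ and any constant $\eta>0$, the unmodified sketch with $\epsilon^{-1}L^{1/2+\eta}$ rows resists all polynomial-time adversaries, provided that LWE with subexponential modulus is hard. In particular, under this assumption, concatenating Carter–Wegman functions gives a collision-resistant hash function from $L$ bits to $O(L^{1/2+\eta})$ bits.

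**Our results: matching attacks.** When $P$ is somewhat larger than $BR^2$, we recover the multipliers of all rows, up to sign, with $\widetilde O(R(B+L))$ operations on an initially empty sketch (Theorem 11). Lattice reduction then produces collisions in many rows at once, for every target, with no further queries (Theorem 12).

For example, if $P=2^{61}-1$, $B=2000$ and $R=10$, four insertions make any chosen absent element appear to be a quarter of the stream. If $R$ is fixed and $P\approx B^k$ for a fixed non-integer $k>1$, then $O(B)$ operations find a smallest possible set that inflates a given target (Corollary 13).

Together, these results place the threshold for polynomial-time adversaries at $\epsilon^{-1}L^{1/2\pm o(1)}$ rows under LWE (Theorem 14). For quantum adversaries, we show without any assumption that the exponent is determined by the worst-case complexity of lattice approximation (Theorem 15). The security statements are asymptotic. For primes that fit in a machine word, it is the attacks that apply.

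**Related results.** Clayton et al. (2019) and Markelon et al. (2023) attack CMS through cover sets, treating the hash functions generically. Lipton and Naughton (1993) attack a single universal hash table by detecting collisions through timing. Our one-row subroutine resembles the interval-oracle attacks of Bleichenbacher (1998) and Manger (2001). The use of lattice reduction for simultaneous Diophantine approximation is due to Lenstra et al. (1982).

Hash functions designed around lattice problems go back to Ajtai (1996) and Goldreich et al. (1996). There, a collision is itself a short lattice vector. Here the adversary chooses which $\epsilon$ fraction of the rows collide, and the other rows are unconstrained. We handle this by switching to indistinguishable, structured keys, in the spirit of Peikert and Waters (2008) and Hubáček and Wichs (2015). Our keys use the correspondence between carries and noise observed by Lyubashevsky et al. (2010). Bogdanov et al. (2025) prove a conceptually related result: random projections of grid points are computationally robust under lattice assumptions.

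Ajtai et al. (2022) introduced white-box streaming adversaries. Gribelyuk et al. (2026) obtain robust heavy hitters under deletions with a different, non-linear data structure whose randomness is secret.

## 2 REVIEW OF COUNT-MIN SKETCH AND LATTICE PROBLEMS

**Preliminaries.** Let $[k]=\{0,\dots,k-1\}$, and let $\log$ be the binary logarithm. Throughout, $P$ is a prime, $L=\lceil\log P\rceil$, and $5\le B<P$. The domain is $[P]$, identified with $\mathbb Z_P$. We write $|z|_P$ for the distance from $z$ to the nearest multiple of $P$. It satisfies the triangle inequality.

**The sketch and the adversary.** Updates change a frequency vector $\boldsymbol f$, which starts at zero and must stay non-negative. Row $i$ has a hash function $h_i$ and stores the total frequency in each of its $B$ buckets. A point query for $x$ returns the smallest of the $R$ counters of $x$. The answer is an *$\epsilon$-estimate* if it is at most $f_x+\epsilon\|\boldsymbol f\|_1$.

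An adversary *wins* if it obtains an answer that is not an $\epsilon$-estimate. A *black-box* adversary knows $P,B,R$ and sees the answers. A *white-box* adversary also knows the hash functions. Quantum adversaries interact with the sketch classically.

**Fact 1** (ARCMS, Lemma 3). *If an adversary wins, then two distinct elements that it used collide in at least $\epsilon R$ rows.*

Indeed, otherwise even the average of the counters of $x$ is at most $f_x+\epsilon\|\boldsymbol f\|_1$.

### 2.1 Hash Functions

We use $h_i(x)=((a_ix+b_i)\bmod P)\bmod B$, with all $a_i,b_i$ independent and uniform in $\mathbb Z_P$. The *slope* of row $i$ is $g_i=a_iB^{-1}\in\mathbb Z_P$. The slopes are also independent and uniform.

**Lemma 2.** *For every row $i$ and element $x$ there is an integer $K$, with $\lfloor P/(2B)\rfloor\le K<P/B$, such that for all $d\in\mathbb Z_P$,*
$$h_i(x)\in\{h_i(x+d),\,h_i(x-d)\}\iff |g_id|_P\le K .$$

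*Proof.* Let $r=(a_ix+b_i)\bmod P$. The element $x+d$ collides with $x$ exactly when $a_id\equiv Bk \pmod P$ for an integer $k$ with $0\le r+Bk<P$. Equivalently,
$$g_id\equiv k\pmod P\quad\text{for some integer } k \text{ with } -r/B\le k\le (P-1-r)/B. \tag{1}$$
So $K=\lfloor\max(r,P-1-r)/B\rfloor$ works. The maximum is at least $(P-1)/2$ and $P$ is odd, which gives the lower bound on $K$. $\square$

The following is the union bound of ARCMS, specialized to this family.

**Fact 3.** *The probability that some two distinct elements collide in at least $t$ rows is at most $P\binom Rt(3/B)^t$.*

*Proof.* Their difference $d\ne0$ must satisfy $|g_id|_P<P/B$ in $t$ rows. For fixed $d$, these events are independent, and each has probability at most $2/B+1/P\le3/B$. $\square$

### 2.2 Lattice Problems

For a lattice $\Lambda$ of rank $n$, let $\lambda_j(\Lambda)$ be the least radius of a Euclidean ball around the origin that contains $j$ linearly independent lattice vectors. Approximating the *shortest independent vectors problem* (SIVP) within $\gamma$ means finding $n$ independent lattice vectors of length at most $\gamma\lambda_n(\Lambda)$.

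The problem $\mathrm{LWE}(n,q,\chi)$ is to distinguish $(A,(As+e)\bmod q)$ from $(A,v)$. Here $A\in[q]^{n\times n}$ and $v\in[q]^n$ are uniform, and the entries of $s$ and $e$ are drawn independently from $\chi$.

Let $\chi_n$ be the Gaussian of standard deviation $n$, rounded to an integer and conditioned on $[-n^2,n^2]$. For rational $\theta\in(0,1)$, let $\mathrm{LWE}_\theta$ denote $\mathrm{LWE}(n,2^{\lceil n^\theta\rceil},\chi_n)$. We call it *hard* if polynomial-size circuits have advantage $n^{-\omega(1)}$. By hardness of *LWE with subexponential modulus* we mean the standard assumption that $\mathrm{LWE}_\theta$ is hard for every such $\theta$.

**Fact 4.** *If a quantum polynomial-time algorithm has inverse-polynomial advantage for $\mathrm{LWE}_\theta$ for all large $n$, then SIVP can be approximated within $2^{n^\theta}n^{O(1)}$ on all lattices in quantum polynomial time.*

This combines the reduction of Regev (2009), the search-to-decision reduction for powers of two of Micciancio and Peikert (2012, Theorem 3.1), and the short-secret transformation of Applebaum et al. (2009).

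## 3 MAKING COUNT-MIN SKETCH ROBUST WITH CARTER–WEGMAN HASHING

With few rows, the pigeonhole principle forces multirow collisions for every choice of keys, so we cannot switch to keys that have none. We instead switch to keys for which every such collision is correlated with a hidden residue $w$. Genuine keys carry no information about $w$. An algorithm that finds collisions therefore tells the two kinds of keys apart.

### 3.1 Structured Slopes

Let $U=\lceil B/18\rceil$. Call $\omega\in\mathbb Z_P$ *spread* if $|j\omega|_P\ge4P/B$ for all $1\le j<U$. A uniform $\omega$ violates each of these conditions with probability at most $8/B+1/P\le9/B$. It is therefore spread with probability at least $1/2$.

The next lemma replaces the factor $P$ in Fact 3 by a quantity that does not depend on $P$.

**Lemma 5.** *Let $\epsilon\in(0,1)$ and $B\ge100/\epsilon$, and fix $c_1,\dots,c_m,w\in\mathbb Z_P$. For each $i\in[R]$, fix an integer combination $y_i$ of $c_1,\dots,c_m$ whose coefficients have absolute values summing to at most an integer $W$. Let $g_i=y_i+u_iw$, with the $u_i$ independent and uniform in $[U]$. Except with probability*
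$$\big(B(W+U)\big)^{m+1}\Big(\frac{50}{\epsilon B}\Big)^{\epsilon R},$$
*every $d$ for which $dw$ is spread satisfies $|g_id|_P<P/B$ for fewer than $\epsilon R$ indices $i$.*

*Proof.* Cut $[0,P)$ into $M=B(W+U)$ equal intervals. The *signature* of $d$ lists the intervals that contain the residues $dc_1,\dots,dc_m,dw$. Among the $d$ with $dw$ spread, choose one representative of each signature that occurs. There are at most $M^{m+1}$ representatives, and they do not depend on the $u_i$.

If $d'$ represents $d$, then for every $i$ and every value of $u_i$,
$$|g_i(d-d')|_P\le (W+U)P/M=P/B.$$
So $|g_id|_P<P/B$ implies $|g_id'|_P<2P/B$.

Fix a representative $d'$. At most one $u\in[U]$ satisfies $|y_id'+uwd'|_P<2P/B$, because two such values would give $|jwd'|_P<4P/B$ for some $1\le j<U$. The events $|g_id'|_P<2P/B$ are thus independent, each with probability at most $18/B$. At least $t=\lceil\epsilon R\rceil$ of them occur with probability at most
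$$\binom Rt\Big(\frac{18}B\Big)^t\le\Big(\frac{18e}{\epsilon B}\Big)^t\le\Big(\frac{50}{\epsilon B}\Big)^{\epsilon R}.$$
A union bound over the representatives finishes the proof. $\square$

### 3.2 The Reduction from LWE

We need residues $y_i$ that have this structure and still look uniform. We get them by reading LWE vectors as numbers in base $q$. Let $\varphi(v)=\sum_{j\in[n]}v_jq^j$, a bijection from $[q]^n$ to $[q^n]$.

**Lemma 6.** *Let $A\in[q]^{n\times n}$ have columns $A_k$, let $E\ge 1$ be an integer, and let $s,e$ be integer vectors with entries in $[-E,E]$. Then $\varphi((As+e)\bmod q)$ is an integer combination of the $2n+1$ numbers $\varphi(A_0),\dots,\varphi(A_{n-1}),1,q,\dots,q^n$, with coefficients whose absolute values sum to at most $3n^2E$.*

*Proof.* Let $\kappa_j=\lfloor(As+e)_j/q\rfloor$. Since $|(As+e)_j|\le nqE$, we have $|\kappa_j|\le nE$. The claim follows from the identity
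$$\varphi((As+e)\bmod q)=\sum_ks_k\varphi(A_k)+\sum_je_jq^j-\sum_j\kappa_jq^{j+1}.\qquad\square$$

**Theorem 7.** *Let $\epsilon,\delta\in(0,1)$ and $B\ge100/\epsilon$. Let $n,q,E$ be positive integers, and let $\chi$ be an efficiently samplable distribution on the integers in $[-E,E]$. Suppose that*
$$q^n\ge RP/\delta\qquad\text{and}\qquad \epsilon R\log\frac{\epsilon B}{50}\ge(2n+2)\log(4n^2EB^2)+\log\frac1\delta. \tag{2}$$
*Let $\mathcal A$ be a classical or quantum algorithm that, given all keys, finds with probability $p$ two distinct elements colliding in at least $\epsilon R$ rows. Then $\mathrm{LWE}(n,q,\chi)$ can be solved with advantage at least $(p/2-2\delta)/R$, using one call to $\mathcal A$ and $\operatorname{poly}(n,R,L,\log q)$ additional time.*

*Proof.* We first build a test for inputs $(A,v_0,\dots,v_{R-1})$. Either all the $v_i$ are independent and uniform, or $v_i=(As_i+e_i)\bmod q$ with independent $s_i,e_i$. The test is as follows.

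1. Draw $w\in\mathbb Z_P$, all $u_i\in[U]$ and all $b_i\in\mathbb Z_P$ uniformly.
2. Set $g_i=\varphi(v_i)+u_iw$ and $a_i=Bg_i$ modulo $P$. Run $\mathcal A$ on the keys $(a_i,b_i)$.
3. Accept if it returns $x\ne x'$ that collide in at least $\epsilon R$ rows and $(x-x')w$ is spread.

Suppose that the $v_i$ are uniform. Each $\varphi(v_i)\bmod P$ is within statistical distance $P/q^n\le\delta/R$ of uniform. If these residues were exactly uniform, the keys would have their usual distribution and be independent of $w$. Then $\mathcal A$ would succeed with probability $p$, and given a successful output, $(x-x')w$ would be uniform. Hence the test accepts with probability at least $p/2-\delta$.

Suppose that the $v_i$ are LWE vectors, and condition on $A$, $w$ and all $s_i,e_i$. By Lemma 6, Lemma 5 applies with $m=2n+1$ and $W=3n^2E$. By Lemma 2, acceptance implies the exceptional event of Lemma 5, with $d=x-x'$. Since $B(W+U)\le4n^2EB^2$, condition (2) bounds its probability by $\delta$.

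The test therefore has advantage at least $p/2-2\delta$. Given a single challenge $(A,v)$, place $v$ at a uniformly random position. Fill the earlier positions with uniform vectors and the later ones with fresh LWE vectors for the same $A$. The differences in acceptance probability telescope, so the advantage is divided by $R$. $\square$

By Fact 1, a white-box adversary that wins with probability $p$ yields such an algorithm $\mathcal A$: simulate the sketch, and compare all pairs of elements that the adversary used.

## 4 ATTACKS ON CARTER–WEGMAN CMS

A *cover set* for $x$ is a set of other elements that contains, for each row, an element colliding with $x$ in that row. Inserting a cover set of size $k$ into an empty sketch overestimates $x$ by at least $\|\boldsymbol f\|_1/k$. We first recover the slopes and then compute small cover sets offline.

### 4.1 Recovering One Slope

**Lemma 8.** *Let $g\ne0$ and $K\in[P/(4B),P/5)$ be unknown. Say that $d$ passes if $|gd|_P\le K$. A deterministic algorithm finds $g$ up to sign by testing $O(B+L)$ values of $d$.*

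*Proof.* Two of the residues $0,g,\dots,4Bg$ are within distance $P/(4B)$ of each other. So some $d\in\{1,\dots,4B\}$ that is nonzero modulo $P$ passes, and we find it by trying them all. Replace $d$ by $2d$ as long as $2d$ passes. Each replacement doubles $k=|gd|_P\ge1$, so after at most $L$ of them we have $K/2<k\le K$.

It remains to find $k$, since $g=\pm kd^{-1}$. We compute integers $j_0,j_1,\dots$ with
$$|j_rk-2^rP|\le K. \tag{3}$$

Let $j_0$ be the least $j\ge2$ for which $jd$ passes. The numbers $2k,3k,\dots$ start above $K$ and grow in steps of at most $K$. Hence $P-K\le j_0k<P$, which gives (3) for $r=0$ and also $j_0\le8B$.

Given $j_r$, consider the five numbers $z_c=(2j_r+c)k-2^{r+1}P$ for $c\in\{-2,\dots,2\}$. Since $|z_0|\le2K$ and $K/2<k\le K$, one of them has $|z_c|\le K$. All of them have $|z_c|\le4K<P-K$, so $(2j_r+c)d$ passes exactly when $|z_c|\le K$. Five tests thus find $j_{r+1}$.

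For $r=L+1$, condition (3) gives $j_r\ge2^r>2P$. Then $|k-2^rP/j_r|\le K/j_r<1/2$, and rounding recovers $k$. $\square$

### 4.2 Recovering All Slopes

A point query reveals only a minimum over all rows. To test a single row, we make it the only row in which the counter of $x$ is zero. Fix $\delta\in(0,1/2]$ and set
$$\tau=\frac1{36\ln(2R)},\qquad N=\Big\lceil12R\ln\frac{3R}\delta\Big\rceil,\qquad m=\Big\lceil4B\ln\frac{3NR^2}\delta\Big\rceil .$$

---
**Algorithm 1:** Slope recovery

Choose $x\in\mathbb Z_P$ uniformly. Repeat the following *phase* $N$ times.

1. Repeat $m$ times: insert a uniformly random element and query $x$. If the answer is positive, delete that element.
2. Run Lemma 8, stopping if it exceeds its bound on the number of tests. To test $d$, insert $x+d$ and $x-d$, query $x$, and delete both. The test passes if the answer was positive.
3. Record $|g|_P$ for the slope $g$ found, and delete everything inserted.

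Output the set of recorded values.

---

Let $C_i=\{y:h_i(y)=h_i(x)\}$, $p_i=|C_i|/P$ and $p_{ij}=|C_i\cap C_j|/P$. Call the choice of keys and $x$ *regular* if all $a_i\ne0$ and
$$|p_i-1/B|\le\tau/B\ \text{ for all } i,\qquad p_{ij}\le p_ip_j+\tau/B\ \text{ for all }i\ne j.$$

**Lemma 9.** *If $P\ge10^4BR^2\ln^2(2R)/\delta$, the choice is regular with probability at least $1-\delta/3$.*

The proof is a second-moment calculation, given in Appendix A. Call a row *open* in a phase if its counter of $x$ is zero after step 1.

**Lemma 10.** *Fix a regular choice. In each phase, exactly one row is open, except with probability $\delta/(3N)$. Each given row is the only open row with probability at least $1/(12R)$.*

*Proof.* Step 1 keeps the estimate of $x$ at zero, so some row is open. Suppose that rows $i\ne j$ are both open. Then no sample lay in $C_i\setminus C_j$, since such a sample would have been kept and would have closed row $i$. This set has density
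$$p_i-p_{ij}\ge p_i(1-p_j)-\tau/B\ge1/(4B).$$
So two rows are open with probability at most $R^2e^{-m/(4B)}\le\delta/(3N)$.

For the second claim, let $\rho=1-(1-3\tau)/B$, and let $m_0$ be the least integer with $\rho^{m_0}\le1/(2R)$. Then $\rho^{m_0}\ge1/(3R)$ and $m_0\le3B\ln(2R)\le m$. Row $i$ is the only open row whenever the first $m_0$ samples avoid $C_i$ and hit every other $C_j$. One sample avoids $C_i\cup C_j$ with probability
$$1-p_i-p_j+p_{ij}\le(1-p_i)(1-p_j+2\tau/B)\le(1-p_i)\rho .$$
The desired event therefore has probability at least $(1-p_i)^{m_0}(1-R\rho^{m_0})\ge(1-p_i)^{m_0}/2$. Finally, $1-p_i\ge\rho(1-6\tau/B)$, so
$$(1-p_i)^{m_0}\ge\frac{1-6\tau m_0/B}{3R}\ge\frac1{6R}.\qquad\square$$

**Theorem 11.** *Let $\delta\in(0,1/2]$, $\ell=\log(2R/\delta)$ and $P\ge10^4BR^2\ln^2(2R)/\delta$. Algorithm 1 makes $O(R\ell(B\ell+L))$ unit insertions, unit deletions and point queries, and it leaves the sketch empty. With probability at least $1-\delta$, all slopes are nonzero and the output is $\{|g_i|_P:i\in[R]\}$.*

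*Proof.* There are $N$ phases of $O(m+B+L)$ operations each. By Lemmas 9 and 10, except with probability $\delta/3+\delta/3+Re^{-N/(12R)}\le\delta$, the choice is regular, every phase has exactly one open row, and every row is open in some phase.

When $i$ is the only open row, Lemma 2 shows that a test passes exactly if $|g_id|_P\le K$, for some $K$ with $P/(4B)\le\lfloor P/(2B)\rfloor\le K<P/5$. Lemma 8 then returns $\pm g_i$. $\square$

### 4.3 Finding Multirow Collisions

**Theorem 12.** *Suppose that the slopes are nonzero and known up to sign, and let $t$ be a positive integer. One can compute at most $\lceil R/t\rceil$ nonzero residues $d_j$ such that, for every $x$, the elements $x\pm d_j$ form a cover set for $x$:*

*(a) in time $t^{O(t)}\operatorname{poly}(R,L)$, if $P>(2B)^t$;*

*(b) in time $2^{O(\beta)}\operatorname{poly}(R,L)$, if $P\ge(4B\beta^{t/\beta})^t$ for an integer $2\le\beta<t$.*

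*Proof.* Split the slopes into groups of $t$, padding the last group with repeats. By Lemma 2, it suffices to find for each group a residue $d\neq0$ with $|g_id|_P\le P/(2B)$ for all its members. The signs of the slopes do not matter.

(a) Let $M$ be an integer with $M^t<P$, and cut $[0,P)^t$ into $M^t$ equal cubes. Two of the $P$ points $(g_id\bmod P)_i$ share a cube. Subtracting gives $d\ne0$ with $|g_id|_P\le P/M$ throughout the group. Finding such a $d$ is an integer program in $t+1$ variables, which Kannan (1987) solves in the stated time. Take $M=2B$.

(b) Let $\boldsymbol g$ be the vector of slopes in the group. The lattice
$$\Lambda(\boldsymbol g)=\{v\in\mathbb Z^t: v\equiv d\boldsymbol g \pmod P\text{ for some }d\}$$
has determinant $P^{t-1}$. The block reduction of Micciancio and Walter (2016), as stated in Aggarwal et al. (2020, Theorem 2.3), finds a nonzero vector of length at most $2\gamma_\beta^{(t-1)/(2\beta-2)}(\det\Lambda)^{1/t}$, where $\gamma_\beta\le\beta$ is Hermite's constant. It makes polynomially many shortest-vector computations in rank $\beta$, and each takes $2^{O(\beta)}$ time up to polynomial factors (Micciancio and Voulgaris (2013)).

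The vector found has length at most $2\beta^{t/\beta}P^{1-1/t}\le P/(2B)$. It is thus nonzero modulo $P$, and it equals $d\boldsymbol g$ modulo $P$ for a residue $d$ as required. $\square$

If $\epsilon<1/4$ and $t\ge4\epsilon R$, these cover sets have fewer than $2R/t+2<1/\epsilon$ elements, so the adversary wins. When $P$ is polynomial in $B$, a regime emphasized in ARCMS, even the factor of two can be removed.

**Corollary 13.** *Fix $R$, $t\ge1$ and $\delta$. Let $B\to\infty$ with $P/B^t\to\infty$ and $P/B^{t+1}\to0$. Given a target $x$, a black-box adversary making $O(B)$ operations finds, with probability at least $1-\delta-o(1)$, a cover set for $x$ of the minimum possible size. This size is $\lceil R/t\rceil$.*

*Proof.* Apply Theorem 11, and then the proof of Theorem 12(a) with $M=\lceil P^{1/t}\rceil-1$. By (1), $x+d_j$ collides with $x$ in each row $i$ of its group unless $(a_ix+b_i)\bmod P$ lies within $BP/M$ of an end of $[P]$. This happens in some row with probability $O(RB/M)=o(1)$. So the elements $x+d_j$ form a cover set.

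By Fact 3, with probability $1-o(1)$ no other element collides with $x$ in $t+1$ rows. In that case every cover set has at least $\lceil R/t\rceil$ elements. $\square$

## 5 THE ROBUSTNESS THRESHOLD

In this section, $\epsilon<1/4$ and $B$ are efficiently computable functions of $L$ with $100/\epsilon\le B\le L^{O(1)}$. The number of rows is $R=\lceil L^\alpha/\epsilon\rceil$ for a rational constant $\alpha>0$. "Polynomial" means polynomial in $L$.

**Theorem 14.** *The following hold as $P\to\infty$.*

*(a) If $\alpha<1/2$, a classical polynomial-time black-box adversary wins with probability at least $0.99$.*

*(b) If $\alpha<1$, a black-box adversary with polynomially many operations and unlimited time wins with probability at least $0.99$. If $\alpha>1$, every adversary wins with probability at most $2^{-\Omega(L^\alpha)}$.*

*(c) If $\mathrm{LWE}_\theta$ is hard and $\alpha>1/(1+\theta)$, every classical polynomial-time white-box adversary wins with probability $L^{-\omega(1)}$. If LWE with subexponential modulus is hard, this holds for every $\alpha>1/2$.*

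*Proof.* Since $B$ and $R$ are polynomial, Theorem 11 applies with $\delta=0.01$ and takes polynomial time. Let $t=\lceil8L^\alpha\rceil$, so that $t\ge4\epsilon R$.

(a) Here $t\log(4B)+t^2/2=o(L)$, so Theorem 12(b) applies with $\beta=2$.

(b) For $\alpha<1$ we have $t\log(2B)=o(L)$, so Theorem 12(a) applies. For $\alpha>1$, Facts 1 and 3 bound the winning probability by $P(3e/(\epsilon B))^{\epsilon R}\le2^{L-L^\alpha}$.

(c) Take any integer $n$ with $2L\le n^{1+\theta}\le4L$. Put $q=2^{\lceil n^\theta\rceil}$, $E=n^2$ and $\delta=2^{-n}$. Since $n=o(L)$, we have $q^n\ge P^2\ge RP/\delta$. In the second condition of (2), the left side is at least $L^\alpha$, and the right side is $O(L^{1/(1+\theta)}\log L)=o(L^\alpha)$.

By Fact 1 and Theorem 7, a winning probability of $p$ therefore gives advantage at least $(p/2-2^{1-n})/R$ for $\mathrm{LWE}_\theta$, in time $n^{O(1)}$ once $P$ is supplied. Hardness forces $p=L^{-\omega(1)}$. $\square$

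We now show that the lattice assumption is inherent. Let $\theta^*$ be the infimum of those $\theta>0$ for which SIVP in rank $n$ can be approximated within $2^{n^\theta}$ in quantum polynomial time. By Lenstra et al. (1982), $\theta^*\le1$. Let $\alpha^*$ be the supremum of those $\alpha$ for which some quantum polynomial-time adversary wins with probability at least $1/2$ for all large primes $P$.

**Theorem 15.** *For both black-box and white-box adversaries, $\alpha^*=1/(1+\theta^*)$.*

*Proof.* It suffices to prove the upper bound for white-box adversaries and the lower bound for black-box adversaries.

*Upper bound.* Suppose that an adversary as above exists for some $\alpha>1/(1+\theta^*)$. Theorem 14(b) gives $\alpha\le1$, so $\theta^*>0$. Choose a rational $\theta\in(0,\theta^*)$ with $\alpha>1/(1+\theta)$.

Given an $\mathrm{LWE}_\theta$ challenge in dimension $n$, generate a prime $P$ with $L=\lfloor n^{1+\theta}/2\rfloor$ bits. The calculation in the proof of Theorem 14(c) gives a quantum polynomial-time distinguisher with inverse-polynomial advantage. By Fact 4, SIVP can be approximated within $2^{n^\theta}n^{O(1)}$. This contradicts $\theta<\theta^*$.

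*Lower bound.* Let $\alpha<1/(1+\theta^*)$, and choose $\theta>\theta^*$ with $\alpha(1+\theta)<1$. Put
$$t=\lceil8L^\alpha\rceil,\qquad\gamma=2^{t^\theta},\qquad Z=\lceil2B\gamma t\rceil.$$
Consider the nonzero vectors $z\in\mathbb Z^R$ with at most $t$ nonzero entries, each at most $Z$ in absolute value. There are at most $(R(2Z+1))^t=2^{o(L)}$ of them. Each satisfies $\sum_iz_ig_i\equiv0\pmod P$ with probability $1/P$. So with probability $1-o(1)$ none does, and this event is unaffected by the signs of the slopes. Assume that it holds.

Recover the slopes by Theorem 11 with $\delta=0.01$, and split them into at most $\lceil R/t\rceil$ groups of size at most $t$, without padding. For a group $\boldsymbol g$ of size $s$, the dual of $\Lambda(\boldsymbol g)\subseteq\mathbb Z^s$ is
$$\Lambda^*=\tfrac1P\{z\in\mathbb Z^s:\langle z,\boldsymbol g\rangle\equiv0\pmod P\},$$
so $\lambda_1(\Lambda^*)>Z/P$. The transference inequality $\lambda_s(\Lambda)\lambda_1(\Lambda^*)\le s$ of Banaszczyk (1993) gives $\lambda_s(\Lambda(\boldsymbol g))<tP/Z$.

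The SIVP algorithm, repeated to make its error negligible, now finds a nonzero vector of length at most $\gamma tP/Z\le P/(2B)$. As in Theorem 12(b), we obtain a cover set of size at most $2\lceil R/t\rceil<1/\epsilon$. The adversary thus wins with probability at least $0.99-o(1)$. $\square$

## A OVERLAPS BETWEEN BUCKETS

**Proof of Lemma 9.** Let $N_k$ be the number of integers in $[P]$ congruent to $k$ modulo $B$, so that $|N_k-P/B|\le1$. Except with probability $R/P$, all $a_i$ are nonzero. In that case $|C_i|=N_{h_i(x)}$, and $|p_i-1/B|\le1/P\le\tau/B$.

Now fix $i\ne j$, without conditioning on the keys. Let $X_{kl}$ count the elements $y$ with $h_i(y)=k$ and $h_j(y)=l$. It is a sum of pairwise independent indicators. Its mean is $\mu_{kl}=N_kN_l/P$, and its variance is at most $\mu_{kl}$.

Put $\Delta=\tau P/B$. Since $\mu_{kl}\le4P/B^2$ and $B\ge5$, we have $\mu_{kl}+\Delta\le P/B$. Call the pair $(k,l)$ *heavy* if $X_{kl}>\mu_{kl}+\Delta$. For a heavy pair,
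$$X_{kl}\le\frac{(\mu_{kl}+\Delta)(X_{kl}-\mu_{kl})^2}{\Delta^2}.$$

Given the keys, the uniform element $x$ has $(h_i(x),h_j(x))=(k,l)$ with probability $X_{kl}/P$. Since $\sum_{k,l}\mu_{kl}=P$, the probability that the pair of $x$ is heavy is at most
$$\sum_{k,l}\frac{(\mu_{kl}+\Delta)\,\mu_{kl}}{P\Delta^2}\le\frac{P/B}{\Delta^2}=\frac B{\tau^2P}.$$

If that pair is not heavy and $a_i,a_j\ne0$, then $p_{ij}\le p_ip_j+\tau/B$. The total failure probability is therefore at most $R/P+R^2B/(\tau^2P)\le\delta/3$. $\square$
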